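# Sharp Rates for Turning a Conditional Distribution Estimator of Any Order Into a Distribution

Claude

*Autonomous unpublished manuscript*

Hall, Wolff, and Yao proposed two conditional distribution estimators for time series. One has arbitrary order but need not be monotone; the other is always a distribution but has order two. We study the probability measure closest, uniformly over a Vapnik–Chervonenkis class, to a local polynomial estimator of any order. Responses may be vectors. Under polynomial absolute regularity and a bound on clustering of the design, we determine when this correction is negligible to first order. Our main result gives its size in terms of the local sample size $N=nh^d$. Suppose also that mixing is geometric, the bandwidth decreases polynomially, and neighboring conditional laws have likelihood ratios near 1 outside a negligible set. Then the correction is $O_p(N^{-1/2-1/(2V)})$ for classes with covering exponent $V>1$, and is at most $N^{-1}$ times a power of $\log n$ for multivariate distribution functions. For independent data and order at least three, the first rate is exact for half-spaces when conditional densities are bounded, and for a continuous scalar response the correction is asymptotic to an explicit multiple of $N^{-1}\log N$.

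KEY WORDS: Absolutely regular; Conditional distribution; Discrepancy; Local polynomial methods; Negative weights; Prediction; Vapnik–Chervonenkis class.

## 1. INTRODUCTION

A forecast distribution is used to compute quantiles, to simulate future values, and to assign probabilities to prediction regions. Each use calls for a probability measure. Bias reduction works against this requirement, because high-order kernel methods give some observations negative weight.

Theorem 1 of Hall, Wolff, and Yao (1999), henceforth HWY, offers a choice. Their local logistic estimator has any prescribed order and lies in $(0,1)$, but is not constrained to be monotone. Their adjusted Nadaraya–Watson estimator is a distribution and matches the local linear estimator to first order, but its order is two. Cai (2002) extended the second result to strongly mixing series. The obstacle to higher order is that a linear smoother preserves order only if its weights are nonnegative (Hall and Müller 2003).

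Another approach is to correct the estimator after smoothing. Das and Politis (2020) did this for the local linear estimator. The closest general results concern rearrangement (Chernozhukov, Fernández-Val, and Galichon 2010), monotone envelopes (Daouia and Park 2013), and isotonic regression (Westling, van der Laan, and Carone 2020). They establish first-order equivalence with the uncorrected estimator under strict monotonicity conditions on the target. In several dimensions these corrections enforce monotonicity in each coordinate, which is not enough to give a distribution function. Removal of negative weights has also been studied in Monte Carlo work (Andersen and Maier 2022).

In this article we use the best possible correction, the nearest probability measure, and find how large it is. Projection is a familiar device; the contribution is its analysis. We first obtain the HWY expansion, at any order and uniformly over a class of sets, for an estimator that is always a distribution. This requires smoothness in the predictor and a compatibility condition on the bias, but no smoothness in the response. Under a likelihood ratio condition we then replace first-order equivalence by explicit rates, with matching lower bounds for half-spaces and half-lines when the data are independent.

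The general rate is the one found for the discrepancy of set systems by Alexander (1990) and Matoušek (1995). There one chooses the signs attached to the points. Here the signs are imposed by the data, and the weights must be repaired afterward.

Section 2 defines the estimator, and Section 3 gives two small examples. The theorems are in Section 4, and their proofs are in the Appendix.

## 2. METHODOLOGY

Let $\{(X_i,Y_i)\}$ be strictly stationary, with $X_i\in\mathbb R^d$ and $Y_i\in\mathbb R^q$. Write $\pi(A|u)=P(Y_i\in A|X_i=u)$, where $u$ always ranges over the support of $X_i$. We fix $x$ and estimate $\pi=\pi(\cdot|x)$ from $n$ observations.

### 2.1 Local Polynomial Weights

Given a kernel $K$, a bandwidth $h$, and an order $r\ge1$, put $U_i=(X_i-x)/h$ and $N=nh^d$. Let $\mathbf z(v)$ list the monomials of degree less than $r$, starting with 1, and let $\mathbf e_1=(1,0,\ldots,0)^T$. Define

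$$\mathbf S_n=\frac1N\sum_{i=1}^n\mathbf z(U_i)\mathbf z(U_i)^TK(U_i),\qquad w_i=\frac1N\mathbf e_1^T\mathbf S_n^{-1}\mathbf z(U_i)K(U_i),$$

with $w_i=1/n$ if $\mathbf S_n$ is singular. The local polynomial estimator and its systematic part are the signed measures

$$\hat\pi_{\rm LP}=\sum_iw_i\delta_{Y_i},\qquad \bar\pi=\sum_iw_i\,\pi(\cdot|X_i).$$

Both have total mass 1.

### 2.2 Nearest Distribution Estimator

Choose a class $\mathcal A$ of Borel sets that includes $\mathbb R^q$. For a bounded function $\nu$ on $\mathcal A$, put

$$\|\nu\|=\sup_{A\in\mathcal A}|\nu(A)|,\qquad \Delta(\nu)=\inf\{\|\nu-Q\|:Q\text{ a probability measure}\}.$$

Our estimator $\hat\pi$ is any probability measure satisfying

$$\|\hat\pi-\hat\pi_{\rm LP}\|\le\Delta(\hat\pi_{\rm LP})+n^{-1}. \tag{1}$$

To estimate a distribution function, take $\mathcal A$ to be the orthants $\{y:y\le t\}$, $t\in(-\infty,\infty]^q$. Rounding each coordinate up to the next observed value, or down to the largest if there is none, does not move a measure further from $\hat\pi_{\rm LP}$. So in this case $\hat\pi$ can be found by a linear program on a finite grid.

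For $q=1$ there is a closed form, of the envelope type studied by Daouia and Park (2013). With $F(y)=\hat\pi_{\rm LP}(-\infty,y]$, truncate to $[0,1]$ the function

$$\tfrac12\Big\{\max_{s\le y}F(s)+\min_{s\ge y}F(s)\Big\}.$$

Let $\Xi$ be the maximum of $-\hat\pi_{\rm LP}(I)$ over all intervals $I$, and $\Xi_0$ the maximum over unbounded ones. The result is a distribution function within $\max(\Xi/2,\Xi_0)$ of $F$, and no distribution function can be closer. Hence

$$\Delta(\hat\pi_{\rm LP})=\max(\Xi/2,\Xi_0). \tag{2}$$

## 3. NUMERICAL EXAMPLES

*Example 1.* Give the responses $(0,1)$, $(1,0)$, $(1,1)$ the weights $.6$, $.6$, $-.2$. The estimated distribution function lies in $[0,1]$ and is nondecreasing in each coordinate. Monotone corrections therefore leave it unchanged, although it has a negative atom. The nearest distribution over orthants puts mass $1/15$, $7/15$, $7/15$ at $(0,0)$, $(0,1)$, $(1,0)$, and is at distance $1/15$.

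*Example 2.* Let $X_i$ be uniform on $[-\frac12,\frac12]$, and let $Y_i$ be binary with $\pi(\{1\}|u)=u^4$, the pairs being independent. Take $x=0$, $r=4$, and the uniform kernel on $[-1,1]$. The equivalent kernel $(9-15v^2)/8$ has fourth moment $-3/35$, so $\bar\pi(\{1\})=-\frac3{35}h^4+o_p(h^4)$. No probability measure can reproduce this bias.

## 4. THEORETICAL PROPERTIES

We use the following conditions, in which $C$ denotes a constant.

C1. $X_i$ has a density $f$ that is bounded near $x$, and $f(x+tv)\to f_0(v)$ as $t\downarrow0$ for almost every $v$, where $\int Kf_0>0$. As $u\to x$, $\pi(A\cap B|u)\to\pi(A\cap B)$ uniformly in $A,B\in\mathcal A$.

C2. $K$ is bounded, nonnegative, and zero outside the unit ball. Every set in $\mathcal A$ is a pointwise limit of sets from a fixed countable subclass. The class has *exponent* $V\ge1$: for every probability measure $Q$ and integer $k\ge1$, there are at most $k$ sets $B\in\mathcal A$ such that each $A\in\mathcal A$ has $Q(A\triangle B)\le Ck^{-1/V}$ for one of them.

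C3. The process is absolutely regular, with coefficients $\beta(j)=O(j^{-b})$ for some $b>2$. The probabilities
$$p_j(t)=P(|X_1-x|\le t,\ |X_{1+j}-x|\le t)$$
are $o(t^d)$ as $t\downarrow0$ for each $j\ge1$. For some $j_0\ge1$, $p_j(t)\le Ct^{2d}$ for all $j\ge j_0$.

C4. $h\to0$ and $N\to\infty$.

C5. There are Borel sets $B_n$ and numbers $\eta_n\to0$ such that, whenever $|u-x|\le h$,
$$\pi(B_n^c|u)\le\eta_n/N,\qquad |\pi(A|u)-\pi(A)|\le\eta_n\pi(A)\quad\text{for all Borel }A\subset B_n.$$

*Remark 1: Discussion of Conditions.* Condition C1 covers smooth boundary points as well as interior points. Classes of Vapnik–Chervonenkis dimension $V$ have exponent $V$, and orthants and half-spaces in $\mathbb R^q$ have exponent $q$ (Haussler 1995; Matoušek 1999, sec. 5.3).

HWY state no condition on $p_j$, but their variance formula also needs one. A chain that repeats its current pair with probability $1/2$, and otherwise draws a new pair, mixes geometrically and triples the asymptotic variance of the kernel sums.

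Condition C5 holds, for example, if $\pi(\cdot|u)$ is normal with Lipschitz mean and fixed nonsingular covariance, and $h^2\log n\to0$. There we may take $B_n$ to be a ball of radius $C(\log N)^{1/2}$.

Define $\mathbf S=\int\mathbf z\mathbf z^TKf_0$, $K^*=\mathbf e_1^T\mathbf S^{-1}\mathbf zK$, and $\sigma^2=\int K^{*2}f_0$. Let $G$ be the tight centered Gaussian process on $\mathcal A$ with covariance $\pi(A\cap B)-\pi(A)\pi(B)$. Smoothness of order $r$ at a set $A$ means that

$$\pi(A|u)=\sum_{|\alpha|\le r}c_\alpha(A)(u-x)^\alpha+o(|u-x|^r). \tag{3}$$

In that case put $\mu(A)=\sum_{|\alpha|=r}c_\alpha(A)\int v^\alpha K^*f_0$.

**Theorem 1.** Assume C1–C4.

a. The process $Z_n=N^{1/2}(\hat\pi_{\rm LP}-\bar\pi)$ converges weakly to $\sigma G$ in $\ell^\infty(\mathcal A)$, and
$$\|\hat\pi-\hat\pi_{\rm LP}\|=\Delta(\bar\pi)+o_p(N^{-1/2}).$$

b. Suppose that (3) holds uniformly in $A\in\mathcal A$, with bounded coefficients. Then $D=\lim_{t\downarrow0}t^{-1}\Delta(\pi+t\mu)$ exists, and $\|\hat\pi-\hat\pi_{\rm LP}\|=Dh^r+o_p(h^r+N^{-1/2})$. If $D=0$, then uniformly in $A\in\mathcal A$,
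$$\hat\pi(A)-\pi(A)=N^{-1/2}Z_n(A)+h^r\mu(A)+o_p(h^r+N^{-1/2}). \tag{4}$$

c. In part b, let $q=1$ and let $\mathcal A$ be the half-lines $(-\infty,y]$, $y\le\infty$. Then $D=0$ if and only if $\mu(I)\ge0$ for every interval $I$ with $\pi(I)=0$. If also $d=1$ and the assumptions hold at every $x$ in an open interval, then $D=0$ for all but countably many of those $x$.

d. Under C5, (4) holds at each $A\in\mathcal A$ that satisfies (3). No smoothness is needed at other sets.

Thus sampling noise never obstructs first-order equivalence; only the bias can, as in Example 2. The next theorem is our main result. It does not require (3).

**Theorem 2.** Assume C1–C5. Let $m=m_n\le n$ be positive integers with $n\beta(m)/m\to0$.

a. If $V>1$ and $a=\frac12-\frac1{2V}$, then
$$\|\hat\pi-\hat\pi_{\rm LP}\|=O_p\big[\{1+m(mh^d)^a\}\,N^{-1/2-1/(2V)}\big].$$

b. If $\mathcal A$ is the class of orthants, then
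$$\|\hat\pi-\hat\pi_{\rm LP}\|=O_p\{m(\log N)^{q+2}/N\}.$$

For independent data take $m=1$, and for geometric mixing take $m$ of order $\log n$. The factor in braces in part a is bounded in the first case, and also in the second if $h=O(n^{-c})$ for some $c>0$.

**Theorem 3.** Assume C1–C4, independent data, and $r\ge3$.

a. Let $q\ge2$, and let $\mathcal A$ consist of $\mathbb R^q$ and the closed half-spaces. If the laws $\pi(\cdot|u)$ have uniformly bounded densities for $u$ near $x$, then
$$1/\Delta(\hat\pi_{\rm LP})=O_p(N^{1/2+1/(2q)}).$$

b. Let $q=1$, let $\mathcal A$ be the half-lines, and suppose that C5 holds and $\pi$ has no atoms. Let $\lambda$ be the positive root of $\int(e^{-\lambda K^*}-1)f_0=0$. Then
$$N\Delta(\hat\pi_{\rm LP})/\log N\to1/(2\lambda)\quad\text{in probability}.$$

These lower bounds apply to every estimator that is a probability measure, and under C5 they are attained by $\hat\pi$. We do not claim that the power of the logarithm in Theorem 2b is optimal.

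*Remark 2: Comparison With Hall, Wolff, and Yao.* In their setting, (4) has the same asymptotic variance as their formulas (7) and (8). For $r=2$ it is their (8). For even $r$ it is their (7), without the bias term due to the logistic link. For odd $r$, use order $r+1$, which has the same $K^*$.

Their mixing condition implies $\beta(j)=o(j^{-6})$, and they require $nh^{2r}$ to stay away from 0. We need $b>2$ and $nh\to\infty$. On the other hand, they assume regularity at a single threshold, whereas we need some control at the other thresholds, through C1 and either C5 or uniformity in (3).

*Remark 3: Rare Events.* First-order equivalence says little about sets whose probability tends to 0, but Theorem 2b covers them. Assume C1–C5 for orthants, with independent data. Let $A_n$ be products of intervals $(s,t]$, and put $v_n=\pi(A_n)\{1-\pi(A_n)\}$. If $Nv_n/(\log N)^{2q+4}\to\infty$, then
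$$(N/v_n)^{1/2}\{\hat\pi(A_n)-\bar\pi(A_n)\}$$
is asymptotically normal with mean 0 and variance $\sigma^2$.

Indeed, by C5 the conditional variances of the indicators in the window are $v_n\{1+o(1)\}$ uniformly. Also $N\sum w_i^2\to\sigma^2$ in probability and $\max|w_i|=O_p(1/N)$. Lindeberg's theorem, conditional on the design, gives the claim for $\hat\pi_{\rm LP}$. Finally, $|\hat\pi(A_n)-\hat\pi_{\rm LP}(A_n)|\le2^q\|\hat\pi-\hat\pi_{\rm LP}\|$.

## APPENDIX: PROOFS

Constants $C$ may change from line to line, and probabilities are outer probabilities where necessary. Put $p=h^d$ and $J_i=I(|U_i|\le1)$, so that $EJ_i\le Cp$. We call the observations with $J_i=1$ *local*.

We use Berbee's (1979) coupling in the following form. If $k$ blocks of the series are separated by gaps of length at least $l$, then outside an event of probability at most $k\beta(l)$ they agree with independent blocks having the same marginal laws.

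### A.1 Proof of Theorem 1

Functions of the first and $(1+j)$th observations that are bounded by $CJ_1$ and $CJ_{1+j}$ have covariance at most $C\min\{p_j(h)+p^2,\beta(j)\}$ in absolute value. Since

$$\sum_{j\ge1}\min(s,j^{-b})\le Cs^{1-1/b}, \tag{A.1}$$

C3 shows that these bounds sum to $o(p)$ over $j\ge1$.

Hence $N^{-1}\sum\phi(U_i)\to\int\phi f_0$ in probability for every bounded $\phi$ that vanishes outside the unit ball. The matrix $\mathbf S$ is positive definite, because a nonzero polynomial vanishes only on a null set. Therefore

$$\boldsymbol\theta_n\equiv\mathbf S_n^{-1}\mathbf e_1\to\mathbf S^{-1}\mathbf e_1,\qquad \max_i|Nw_i-K^*(U_i)|\to0 \tag{A.2}$$

in probability, and $\sum|w_i|=O_p(1)$. By C1, $\|\bar\pi-\pi\|=o_p(1)$. The weights reproduce polynomials of degree less than $r$, so (3) gives

$$\bar\pi(A)=\pi(A)+h^r\mu(A)+o_p(h^r), \tag{A.3}$$

uniformly in $A$ under the assumptions of part b.

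**Lemma A.1.** For $\phi$ as above, put $\xi_i(A)=\phi(U_i)\{I(Y_i\in A)-\pi(A|X_i)\}$. Then $N^{-1/2}\sum\xi_i$ converges weakly to $(\int\phi^2f_0)^{1/2}G$.

*Proof.* We use blocking, as did Arcones and Yu (1994). The measure $Q_n=p^{-1}P(J_1=1,Y_1\in\cdot)$ has bounded mass, and by C1, $Q_n(A\triangle B)\le C\pi(A\triangle B)+o(1)$ uniformly.

Write $\delta=Q_n(A\triangle B)$ and $\kappa=1-2/b$. The variables $\xi_i(A)-\xi_i(B)$ are bounded and centered, with mean absolute value at most $Cp\delta$. So their covariances are also bounded by $Cp\delta$. Using $\min(p\delta,p^2)\le(p\delta^\kappa)^{b/(b-1)}$ and (A.1), we obtain

$$E\Big[\sum_{i=1}^l\{\xi_i(A)-\xi_i(B)\}\Big]^2\le Clp\,Q_n(A\triangle B)^\kappa. \tag{A.4}$$

Choose $1/(b+1)<\gamma'<\gamma<1/3$. Divide the sample into alternating long and short blocks, of lengths $l=\lceil n^\gamma\rceil$ and $\lceil n^{\gamma'}\rceil$, the last possibly incomplete. Treat the two families separately. By coupling we may assume that the blocks within a family are independent.

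Let $\zeta_s$ be the sum of $N^{-1/2}\xi_i$ over block $s$, and let $T_s$ be the number of local observations in that block. The covariance function of $\sum\zeta_s$ converges to the required limit for the long blocks, and to 0 for the short ones.

The class $\mathcal A$ is totally bounded under $\pi(A\triangle B)$. Put $d_n^2(A,B)=\sum_s\{\zeta_s(A)-\zeta_s(B)\}^2$, and let $\mathcal N_n(\epsilon)$ be the covering number for $d_n$. By theorem 2.11.1 of van der Vaart and Wellner (1996), weak convergence follows if, for all $\epsilon>0$ and $\delta_n\downarrow0$:

1. $\sum_sE\|\zeta_s\|^2I(\|\zeta_s\|>\epsilon)\to0$;
2. $\sup\{Ed_n^2(A,B):\pi(A\triangle B)<\delta_n\}\to0$;
3. $\int_0^{\delta_n}\{\log\mathcal N_n(t)\}^{1/2}dt\to0$ in probability.

The countable subclass in C2 supplies the measurability that theorem requires, and condition 2 follows from (A.4). By the Cauchy–Schwarz inequality,

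$$d_n^2(A,B)\le\frac CN\sum_sT_s\sum_{i\in s}J_i\{I(Y_i\in A\triangle B)+\pi(A\triangle B|X_i)\}.$$

The right side is a measure of $A\triangle B$, with total mass $M_n\le CN^{-1}\sum T_s^2$. So C2 gives

$$\mathcal N_n(\epsilon)\le1+(CM_n/\epsilon^2)^V. \tag{A.5}$$

Passing to subsequences, we distinguish two cases.

If $p\le n^{-1/3}$, then $lp\to0$, and $ET_s(T_s-1)\le2l\sum_{j<l}p_j(h)=o(lp)$. Hence $\sum ET_s^2=O(N)$ and $\sum ET_s^2I(T_s\ge2)=o(N)$. As $\|\zeta_s\|\le CN^{-1/2}T_s$, condition 1 holds. Condition 3 follows from (A.5).

If $p>n^{-1/3}$, then $\|\zeta_s\|\le L_n\equiv Cn^{\gamma-1/3}$, which gives condition 1. Also $M_n\le Cn$. With independent random signs $\varepsilon_s$, let

$$R=E\sup_{A,B}\Big|\sum_s\varepsilon_s\{\zeta_s(A)-\zeta_s(B)\}\Big|.$$

Symmetrization and contraction (Ledoux and Talagrand 1991, thm. 4.12) give $E\sup|d_n^2-Ed_n^2|\le CL_nR$. By (A.5) there is an $n^{-1/2}$-net of size at most $n^C$. The maximal inequality for finitely many sub-Gaussian variables then yields

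$$R\le2+C\{(1+L_nR)\log n\}^{1/2}.$$

Thus $R=O\{(\log n)^{1/2}\}$. So for some $c>0$, with probability tending to 1, $d_n^2(A,B)\le CQ_n(A\triangle B)^\kappa+n^{-2c}$ for all $A,B$.

On this event $\mathcal N_n(\epsilon)\le C\epsilon^{-C}$ for all $\epsilon<1$. For $\epsilon\ge2n^{-c}$ this follows from C2 applied to $Q_n$, and for smaller $\epsilon$ from (A.5). This proves condition 3. ∎

*Part a.* Apply the lemma to $K^*$ and to the components of $\mathbf zK$. With (A.2), this gives the convergence of $Z_n$.

Let $\mathcal T_M$ be the set of measures $\psi\,d\pi$ with $|\psi|\le M$ and $\int\psi\,d\pi=0$. Take a dense sequence $A_1,A_2,\ldots$ in $\mathcal A$. The conditional mean of $G$ given $G(A_1),\ldots,G(A_k)$ is a linear combination of the functions

$$A\mapsto\int_A\{I_{A_j}-\pi(A_j)\}\,d\pi,$$

so it lies in $\bigcup_M\mathcal T_M$. These conditional means converge to $G$ in norm almost surely, by martingale convergence in the separable Banach space of uniformly continuous functions on $\mathcal A$. Therefore $\operatorname{dist}(\sigma G,\mathcal T_M)\to0$ almost surely, and for each $\epsilon>0$,

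$$\lim_{M\to\infty}\limsup_nP\{\operatorname{dist}(Z_n,\mathcal T_M)\ge\epsilon\}=0. \tag{A.6}$$

If $Q$ is a probability measure, $\psi\,d\pi\in\mathcal T_M$, and $0<t\le1/M$, then $(1-tM)\,dQ+t(M+\psi)\,d\pi$ is a probability measure. Comparing $\nu+tZ$ with it shows that, for all bounded $\nu$ and $Z$,

$$\Delta(\nu+tZ)\le\Delta(\nu)+t\operatorname{dist}(Z,\mathcal T_M)+tM\|\nu-\pi\|.$$

Apply this with $t=N^{-1/2}$, first to $(\nu,Z)=(\bar\pi,Z_n)$ and then to $(\hat\pi_{\rm LP},-Z_n)$. By (A.6), $\Delta(\hat\pi_{\rm LP})-\Delta(\bar\pi)=o_p(N^{-1/2})$. Now use (1).

*Part b.* The function $t\mapsto\Delta(\pi+t\mu)$ is convex, nonnegative, and zero at 0, so $D$ exists. Since $\Delta$ is 1-Lipschitz, the remaining claims follow from (A.3) and part a.

*Part c.* By (A.3), $\mu$ is a uniform limit of finite signed measures with total mass 0. It therefore extends to all intervals, including single points. The extension is additive, and continuous under pointwise convergence of indicators.

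For $\nu=\pi+t\mu$, the distribution function $y\mapsto\min\{1,\sup_{s\le y}\nu(-\infty,s]\}$ gives the first inequality in

$$\Delta(\nu)\le\sup_I\{-\nu(I)\}\le2\Delta(\nu).$$

The second holds because probability measures are nonnegative. It shows that $D>0$ if some $I$ has $\pi(I)=0$ and $\mu(I)<0$.

Conversely, if $D>0$, there are $t_k\downarrow0$ and intervals $I_k$ with $\pi(I_k)+t_k\mu(I_k)\le-Dt_k/2$. Then $\pi(I_k)\to0$ and $\mu(I_k)\le-D/2$. A subsequence converges pointwise to an interval $I$ with $\pi(I)=0$ and $\mu(I)<0$.

By additivity and continuity, such an $I$ can be taken to be either a single point or an open interval with rational endpoints. Now let $d=1$. Expansion (3) extends to $I$ by uniformity, on taking subsequential limits of the bounded coefficients, and $c_r(I)\ne0$. So $x$ is an isolated zero of $\pi(I|\cdot)$.

If $I$ is a point, it is thus an atom of $\pi(\cdot|u)$ for some rational $u$. Only countably many $I$ can therefore occur, and each function $\pi(I|\cdot)$ has countably many isolated zeros.

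*Part d.* For Borel $A\subset B_n$, C5 gives $\bar\pi(A)\ge(1-\eta_n\sum|w_i|)\pi(A)$. The total variation of $\bar\pi$ outside $B_n$ is $o_p(1/N)$. Restricting $\bar\pi$ to $B_n$ and normalizing shows that $\Delta(\bar\pi)=o_p(1/N)$. Apply part a and (A.3). ∎

### A.2 Two Lemmas on Random Signs

For a finite set $\mathcal V\subset\mathbb R^M$, define

$$|y|_{\mathcal V}=\max_{v\in\mathcal V}|\langle y,v\rangle|,\qquad F_c(y)=\min_{z\in[-c,c]^M}|y-z|_{\mathcal V}.$$

The function $F_c$ is convex and vanishes at 0. It satisfies $F_{c+c'}(y+y')\le F_c(y)+F_{c'}(y')$ and $F_c(ty)=tF_{c/t}(y)$ for $t>0$.

Write $y_I$ for $y$ with its coordinates outside $I$ set to 0. Let $\varepsilon$ be a vector of independent random signs, and let $g,g'$ be independent standard normal vectors. We need three Gaussian inequalities.

* (Šidák 1967) The probability that $g$ lies in an intersection of symmetric slabs is at least the product of their probabilities.
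* (Maurey 1991) For closed $\mathcal K$, $E\exp\{\operatorname{dist}(g,\mathcal K)^2/4\}\le1/P(g\in\mathcal K)$.
* (Pisier 1986, thm. 2.2) If $\Theta$ is a Lipschitz map with $E\Theta(g)=0$, and $F\ge0$ is convex with $F(0)=0$, then $EF\{\Theta(g)\}\le EF\{2\Theta'(g)g'\}$. We have rounded Pisier's constant $1.57\ldots$ up to 2.

**Lemma A.2.** Let $V>1$ and $a=\frac12-\frac1{2V}$. Suppose that, for every nonempty $I$ and integer $k\ge1$, the vectors $v_I$, $v\in\mathcal V$, have length at most $L|I|^{1/2}$ and contain an $L|I|^{1/2}k^{-1/(2V)}$-net of size at most $k$. Then for $0<c\le1$,

$$EF_c(\varepsilon)\le CLc^{-1/V}M^a,$$

where $C$ depends only on $V$.

The chain of nets below follows Matoušek (1995). Projection of a Gaussian vector onto an intersection of slabs was used by Rothvoss (2017), and repeated truncation by Lyubarskii and Vershynin (2010). The additional step is to make the truncation excess Gaussian again by Pisier's inequality. This closes the recursion without a logarithmic loss.

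*Proof.* Let $\Gamma$ be the supremum of $c^{1/V}|I|^{-a}EF_c(g_I)$ over nonempty $I$ and $0<c\le1$. It is finite, since $F_c\le|\cdot|_{\mathcal V}$. Fix $I$ and $c$, put $t=|I|$, and let $k>0$ be real.

Take nets of sizes at most $2^j$, $j\ge0$, and link each point to a nearest point of the preceding net. This writes every $v_I$ as a finite sum $\sum_j\ell_j$. Here $\ell_j$ belongs to a set $\mathcal L_j$ of at most $2^j$ vectors, each of length at most $2Lt^{1/2}2^{-j/(2V)}$.

Put $s_j=2^j/k$ and $\tau_j=\min(s_j,s_j^{1/(4V)})$, and define

$$\mathcal K=\{y\in\mathbb R^I:|\langle y,\ell\rangle|\le\tau_j|\ell|\text{ for all }j\text{ and }\ell\in\mathcal L_j\}.$$

For $y\in\mathcal K$,

$$|y|_{\mathcal V}\le2Lt^{1/2}k^{-1/(2V)}\sum_j\tau_js_j^{-1/(2V)}\le CLt^{1/2}k^{-1/(2V)}.$$

The quantity $-\log P(|g_1|\le\tau)$ is at most $C\log(e/\tau)$ for $\tau\le1$, and at most $Ce^{-\tau^2/2}$ for $\tau\ge1$. Šidák's inequality therefore gives

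$$-\log P(g_I\in\mathcal K)\le-k\sum_js_j\log P(|g_1|\le\tau_j)\le Ck.$$

Let $H(y)$ be $y$ minus its Euclidean projection onto $\mathcal K$. The map $H$ is odd and 1-Lipschitz. By the inequalities of Maurey and Jensen, $E|H(g_I)|^2\le Ck$.

Define $\Theta$ coordinatewise by $\Theta_s=\operatorname{sign}(H_s)(|H_s|-c/2)_+$. It is also odd and 1-Lipschitz. Each $y\in\mathbb R^I$ is the sum of a point of $\mathcal K$, a point of $[-c/2,c/2]^I$, and $\Theta(y)$. Hence

$$EF_c(g_I)\le CLt^{1/2}k^{-1/(2V)}+EF_{c/2}\{\Theta(g_I)\}.$$

Let $I'=\{s:|H_s(g_I)|\ge c/2\}$, so that $E|I'|\le Ck/c^2$. Almost surely $\Theta'(g_I)$ exists, has operator norm at most 1, and has zero rows outside $I'$. Given $g$, the covariance of $\Theta'(g_I)g'_I$ is thus dominated by that of $g'_{I'}$. In law, the latter vector is the former plus an independent centered normal vector. The inequalities of Pisier and Jensen now give

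$$EF_{c/2}\{\Theta(g_I)\}\le2EF_{c/4}(g'_{I'})\le8\Gamma c^{-1/V}E|I'|^a\le8\Gamma c^{-1/V}(Ck/c^2)^a.$$

Set $k=\rho c^2t$ and take the supremum over $I$ and $c$. We obtain

$$\Gamma\le CL\rho^{-1/(2V)}+8(C\rho)^a\Gamma.$$

Since $a>0$, a small fixed $\rho$ gives $\Gamma\le CL$. Finally, $g$ has the law of $(\varepsilon_s|g_s|)_s$, and $E|g_1|>1/2$. So $EF_c(\varepsilon)\le EF_c(2g)=2EF_{c/2}(g)$. ∎

**Lemma A.3.** Suppose that, for every nonempty $I$ and integer $k\ge0$, some subspace of $\mathbb R^I$ of dimension at most $k$ is within distance $L\{|I|/(k+1)\}^{1/2}$ of every $v_I$. If $\Lambda\ge\max\{1,\log(2M),\log(2|\mathcal V|)\}$ and $0<c\le1$, then

$$EF_c(\varepsilon)\le CL\Lambda^2/c.$$

*Proof.* Put $\rho=c^2/(8\Lambda)$ and $I_0=\{1,\ldots,M\}$. Given $I_j$, let $P_j$ be the orthogonal projection onto the subspace supplied for $k=\lfloor\rho|I_j|\rfloor$. Let $I_{j+1}\subset I_j$ index the $\lfloor|I_j|/2\rfloor$ largest diagonal entries of $P_j$. The trace of $P_j$ is at most $\rho|I_j|$, so its other diagonal entries are at most $2\rho$. The construction ends after at most $C\Lambda$ steps.

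Define

$$y^0=\varepsilon,\qquad y^{j+1}=(P_jy^j)_{I_{j+1}},\qquad z=\sum_j(P_jy^j)_{I_j\setminus I_{j+1}}.$$

Then $\varepsilon-z=\sum_j(y^j-P_jy^j)$, and each $y^j$ is the image of $\varepsilon$ under a deterministic linear contraction.

Consequently $\langle y^j-P_jy^j,v\rangle$ is a sum of random signs whose coefficient vector has length at most $L\rho^{-1/2}$. The sub-Gaussian maximal inequality, summed over $j$, gives

$$E|\varepsilon-z|_{\mathcal V}\le CL\Lambda^{3/2}\rho^{-1/2}\le CL\Lambda^2/c.$$

Similarly, the squared coefficients of each $z_s$ sum to at most $2\rho$. By Hoeffding's inequality, $P(\max|z_s|>c)\le2Me^{-2\Lambda}\le1/M$. On that event use $F_c(\varepsilon)\le|\varepsilon|_{\mathcal V}\le LM$, which follows from the hypothesis with $k=0$. ∎

### A.3 Proof of Theorem 2

Let $\Phi(\nu)$ be the distance from $\nu$ to the finite nonnegative measures. It is subadditive and positively homogeneous. Because $\mathbb R^q\in\mathcal A$, normalizing an approximating measure shows that $\Delta(\nu)\le2\Phi(\nu)$ when $\nu$ has mass 1.

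*Reduction to fixed weights.* We have $\int K^*f_0=1$. Choose a small cube centered at $\mathbf S^{-1}\mathbf e_1$ such that, at each vertex $\boldsymbol\theta$, the function $\phi=\boldsymbol\theta^T\mathbf zK$ satisfies $\int\phi f_0>0$.

With probability tending to 1, $\boldsymbol\theta_n$ lies in this cube and every local response lies in $B_n$. Then $N\hat\pi_{\rm LP}$ is a convex combination of the finitely many measures

$$\sum_i\phi(U_i)I(Y_i\in B_n)\delta_{Y_i}$$

given by the vertices. It suffices to bound $\Phi$ for one of them.

Cut the sample into blocks of length $m$, the last possibly shorter, and treat odd and even blocks separately. By coupling, we may assume that the blocks in each family are independent. Let $\nu_s$ be the contribution of block $s$, and let $\omega_s$ be the same measure with $|\phi|$ in place of $\phi$.

*Symmetrization.* By C1 and C5, uniformly over Borel sets $A$,

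$$E\{\phi(U_1)I(Y_1\in A\cap B_n)\}=p\,\pi(A\cap B_n)\Big\{\int\phi f_0+o(1)\Big\},$$

and likewise for $|\phi|$. So for some fixed $c\in(0,1]$ and all large $n$, each $E\nu_s-2cE\omega_s$ is a nonnegative measure.

Put $\alpha_s=\nu_s-c\omega_s$, so that $|\alpha_s|\le2\omega_s$, and let $\mathcal V=\{(\alpha_s(A))_s:A\in\mathcal A\}$. We claim that

$$E\Phi\Big(\sum_s\nu_s\Big)\le2EF_{c/2}(\varepsilon). \tag{A.7}$$

The argument is a form of offset symmetrization (compare Liang, Rakhlin, and Sridharan 2015). Let $z$ be the shortest minimizer in the definition of $F_{c/2}(\varepsilon)$. Then

$$\sum_s(\varepsilon_s\alpha_s+c\omega_s)=\sum_s(z_s\alpha_s+c\omega_s)+\sum_s(\varepsilon_s-z_s)\alpha_s \tag{A.8}$$

is a nonnegative measure plus an error of norm $F_{c/2}(\varepsilon)$.

Let primes denote an independent copy of the blocks, and consider

$$W=\sum_s(\alpha_s-\alpha_s'+c\omega_s+c\omega_s').$$

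Interchange block $s$ with its copy whenever $\varepsilon_s=-1$. The interchanged samples have the original law and are independent of $\varepsilon$. In terms of them, $W$ is a sum of two expressions of the form (A.8), with signs $\varepsilon$ and $-\varepsilon$.

Thus $W$ is a nonnegative measure plus an error of expected norm at most $2EF_{c/2}(\varepsilon)$. The same is true of its conditional mean given the original blocks, which equals

$$\sum_s\nu_s-\sum_s(E\nu_s-2cE\omega_s).$$

The last sum is nonnegative, and (A.7) follows. From now on we discard blocks with no local observation.

*Part a.* Consider a group of blocks, each with at most $l$ local observations. For a subset $I$ of the group,

$$\sum_{s\in I}\{\alpha_s(A)-\alpha_s(B)\}^2\le Cl\,\#\{\text{local }i\text{ in the blocks of }I:Y_i\in A\triangle B\}. \tag{A.9}$$

Apply C2 to the empirical measure of these responses, which number at most $l|I|$. It follows that Lemma A.2 applies to the group, with $L=Cl$.

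Form one group from the blocks with at most $j_0$ local observations, and another from the rest. The first has $l=j_0$ and expected size at most $CN$. A block in the second contains two local observations at lag at least $j_0$. So that group has $l=m$ and, by C3, expected size at most $C(n/m)m^2p^2=CNmp$.

Choosing $z$ separately on the two groups and using Jensen's inequality, we get

$$EF_{c/2}(\varepsilon)\le CN^a\{1+m(mp)^a\}.$$

Divide by $N$ and use (1).

*Part b.* Let $T$ be the number of local observations in the family, and put $\Lambda=C\log(T+2)$. Note that $|\mathcal V|\le(T+1)^q$.

For a set $I$ of blocks, rank their local responses in each coordinate, breaking ties arbitrarily. Call a product of dyadic intervals of ranks a *box*. Each response lies in at most $C\Lambda^q$ boxes, and the responses in any orthant form a disjoint union of at most $C\Lambda^q$ boxes.

Each box defines a vector in $\mathbb R^I$, whose $s$th coordinate is the total $\alpha_s$-weight of the observations in the box. Take the span of the vectors of the $k$ most populous boxes. Every other box contains at most $Cm|I|\Lambda^q/(k+1)$ observations.

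As in (A.9), each $v_I$ is then within squared distance $Cm^2\Lambda^{2q}|I|/(k+1)$ of this span. Lemma A.3 applies with $L=Cm\Lambda^q$, and gives the conditional bound $Cm\Lambda^{q+2}$. Since $\Lambda^{q+2}\le C(\log N)^{q+2}(1+T/N)$ and $ET\le CN$, the result follows. ∎

### A.4 Proof of Theorem 3

For $r\ge3$ we have $\int|v|^2K^*f_0=0$ and $\int K^*f_0=1$. So $K^*<0$ on a set of positive $f_0$-measure. Here $c$ denotes a generic positive constant.

*Part a.* We use a Fourier argument of the kind familiar in discrepancy theory (Matoušek 1999, chap. 7).

By C1, some fixed cube has probability at least $1/2$ under $\pi(\cdot|u)$ for all $u$ near $x$. By (A.2), with probability tending to 1, at least $cN$ local observations have their response in this cube and weight $w_i\le-c/N$.

Let $\rho=(\delta/N)^{1/q}$ with $\delta>0$. The expected number of pairs of local responses within $2\rho$ of each other is at most $CN^2\rho^q=C\delta N$. So with probability at least $1-C\delta-o(1)$, at least half of those negative observations are more than $2\rho$ from every other local response.

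Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put $\Psi(y)=\sum\chi\{(y-Y_i)/\rho\}$, the sum being over these isolated observations. For every probability measure $Q$, the signed measure $\nu=Q-\hat\pi_{\rm LP}$ has mass 0 and satisfies

$$\int\Psi\,d\nu\ge c. \tag{A.10}$$

The summands of $\Psi$ have disjoint supports in a fixed bounded set. Hence $\Psi$ and the functions $y_l\Psi(y)$ have bounded $L^2$ norms, and their derivatives of order $q+1$ have $L^2$ norms at most $C\rho^{-(q+1)}$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$\int(1+|\xi|^{q+1})\big(|\hat\Psi|^2+|\nabla\hat\Psi|^2\big)\,d\xi\le C\rho^{-(q+1)}. \tag{A.11}$$

Fourier inversion in polar coordinates gives $\Psi(y)=\int\psi_{\mathbf e}(\mathbf e^Ty)\,d\mathbf e$, the integral being over the unit sphere, where

$$\psi_{\mathbf e}(t)=C_q\int_{-\infty}^\infty|s|^{q-1}\hat\Psi(s\mathbf e)\exp(ist)\,ds.$$

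By Plancherel's theorem on the line,

$$\int(1+t^2)|\psi_{\mathbf e}'|^2dt\le C\int\big\{(s^{2q}+s^{2q-2})|\hat\Psi(s\mathbf e)|^2+s^{2q}|\nabla\hat\Psi(s\mathbf e)|^2\big\}\,ds.$$

Integrated over $\mathbf e$, this is bounded by a multiple of the left side of (A.11). The Cauchy–Schwarz inequality gives $\iint|\psi'_{\mathbf e}|\,dt\,d\mathbf e\le C\rho^{-(q+1)/2}$. Finally,

$$\int\Psi\,d\nu=-\iint\psi'_{\mathbf e}(t)\,\nu\{y:\mathbf e^Ty\le t\}\,dt\,d\mathbf e\le C\rho^{-(q+1)/2}\|\nu\|.$$

With (A.10), this shows that $\Delta(\hat\pi_{\rm LP})\ge c(\delta/N)^{1/2+1/(2q)}$ with probability at least $1-C\delta-o(1)$.

*Part b.* By (2), it suffices to show that $N\Xi/\log N\to1/\lambda$ in probability and that $N\Xi_0=O_p(1)$. This is a maximal segment problem, and the constant is the one familiar from that theory (Karlin and Dembo 1992).

Let $\phi_\pm=K^*\pm\delta$ on the unit ball, and 0 elsewhere. For small $\delta\ge0$, the function $t\mapsto\int(e^{-t\phi_\pm}-1)f_0$ is strictly convex, vanishes with negative slope at 0, and tends to infinity. It has a unique positive root $\lambda_\pm$, and $\lambda_\pm\to\lambda$ as $\delta\to0$.

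Fix a small $\delta>0$. With probability tending to 1, $\phi_-(U_i)\le Nw_i\le\phi_+(U_i)$ for every $i$, and all local responses lie in $B_n$.

For the upper bound, divide the line into $\lceil N\rceil$ intervals, or cells, of equal $\pi$-probability. For cells $j\le l$, define $W_{jl}$ as a sum over observations with $Y_i\in B_n$. An observation contributes $-\phi_-(U_i)$ if its response lies strictly between the two cells, and $|\phi_-(U_i)|$ if it lies in either cell. On the event above, $N\Xi\le\max W_{jl}$.

For fixed $0<t<\lambda_-$, independence and C5 give, for large $n$,

$$E\exp(tW_{jl})\le C\exp\{-c(l-j)\}.$$

These bounds sum to $O(N)$ over all pairs, and to $O(1)$ over pairs that include an extreme cell. By Markov's inequality, $N\Xi\le t^{-1}\log N+O_p(1)$ and $N\Xi_0=O_p(1)$.

For the lower bound, retain the local observations with $Y_i\in B_n$. Their responses are almost surely distinct, and they number at least $cN$ with probability tending to 1. Condition on the retained indices and responses. The corresponding $U_i$ are then independent. By C1 and C5, their laws converge in total variation, uniformly, to the law with density proportional to $f_0$ on the unit ball.

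Tilt each law by $\exp(-\lambda_+\phi_+)$. The normalizing constants converge uniformly to 1, and the tilted means of $-\phi_+$ converge uniformly to some $\vartheta>0$.

Fix a small $\epsilon>0$. By Chebyshev's inequality under the tilted law, any $k$ retained observations satisfy $|\sum\phi_+(U_i)+k\vartheta|\le k\epsilon$ with conditional probability at least

$$\tfrac12\exp\{-k\lambda_+(\vartheta+\epsilon)-o(k)\}$$

as $k,n\to\infty$. For $k=\lfloor(1-\epsilon)\log N/\{\lambda_+(\vartheta+\epsilon)\}\rfloor$, this is eventually at least $N^{-1+\epsilon/2}$.

There are at least $cN/k$ disjoint runs of $k$ consecutive responses, and they are conditionally independent. So with probability tending to 1 one of them satisfies the inequality, and $N\Xi\ge k(\vartheta-\epsilon)$. Let $t\uparrow\lambda_-$ and $\epsilon\downarrow0$, and then $\delta\downarrow0$. ∎

## REFERENCES

Alexander, R. (1990), "Geometric Methods in the Study of Irregularities of Distribution," *Combinatorica*, 10, 115–136.

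Andersen, J. R., and Maier, A. (2022), "Unbiased Elimination of Negative Weights in Monte Carlo Samples," *European Physical Journal C*, 82, 433.

Arcones, M. A., and Yu, B. (1994), "Central Limit Theorems for Empirical and U-Processes of Stationary Mixing Sequences," *Journal of Theoretical Probability*, 7, 47–71.

Berbee, H. C. P. (1979), *Random Walks With Stationary Increments and Renewal Theory*, Amsterdam: Mathematisch Centrum.

Cai, Z. (2002), "Regression Quantiles for Time Series," *Econometric Theory*, 18, 169–192.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), "Quantile and Probability Curves Without Crossing," *Econometrica*, 78, 1093–1125.

Daouia, A., and Park, B. U. (2013), "On Projection-Type Estimators of Multivariate Isotonic Functions," *Scandinavian Journal of Statistics*, 40, 363–386.

Das, S., and Politis, D. N. (2020), "Nonparametric Estimation of the Conditional Distribution at Regression Boundary Points," *The American Statistician*, 74, 233–242.

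Hall, P., and Müller, H.-G. (2003), "Order-Preserving Nonparametric Regression, With Applications to Conditional Distribution and Quantile Function Estimation," *Journal of the American Statistical Association*, 98, 598–608.

Hall, P., Wolff, R. C. L., and Yao, Q. (1999), "Methods for Estimating a Conditional Distribution Function," *Journal of the American Statistical Association*, 94, 154–163.

Haussler, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean n-Cube With Bounded Vapnik–Chervonenkis Dimension," *Journal of Combinatorial Theory*, Ser. A, 69, 217–232.

Karlin, S., and Dembo, A. (1992), "Limit Distributions of Maximal Segmental Score Among Markov-Dependent Partial Sums," *Advances in Applied Probability*, 24, 113–140.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer-Verlag.

Liang, T., Rakhlin, A., and Sridharan, K. (2015), "Learning With Square Loss: Localization Through Offset Rademacher Complexity," in *Proceedings of the 28th Conference on Learning Theory*, pp. 1260–1285.

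Lyubarskii, Y., and Vershynin, R. (2010), "Uncertainty Principles and Vector Quantization," *IEEE Transactions on Information Theory*, 56, 3491–3501.

Matoušek, J. (1995), "Tight Upper Bounds for the Discrepancy of Half-Spaces," *Discrete and Computational Geometry*, 13, 593–601.

——— (1999), *Geometric Discrepancy*, Berlin: Springer-Verlag.

Maurey, B. (1991), "Some Deviation Inequalities," *Geometric and Functional Analysis*, 1, 188–197.

Pisier, G. (1986), "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis* (Lecture Notes in Mathematics 1206), Berlin: Springer-Verlag, pp. 167–241.

Rothvoss, T. (2017), "Constructive Discrepancy Minimization for Convex Sets," *SIAM Journal on Computing*, 46, 224–234.

Šidák, Z. (1967), "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," *Journal of the American Statistical Association*, 62, 626–633.

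van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer-Verlag.

Westling, T., van der Laan, M. J., and Carone, M. (2020), "Correcting an Estimator of a Multivariate Monotone Function With Isotonic Regression," *Electronic Journal of Statistics*, 14, 3032–3069.
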